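\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bq}{\mathbf q}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\blambda}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
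\newcommand{\eps}{\varepsilon}

\title{Stochastic Mirror Descent with Consensus Constraints:\\ The Centralized Rate for Every Strongly Convex Mirror Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borovykh, Kantas, Parpas and Pavliotis proposed continuous-time stochastic dynamics for distributed convex optimization with two mirror maps, one for the primal variables and one for the Lagrange multipliers. Their linear rate requires mirror maps with Lipschitz gradients, which excludes the entropy, and the positivity of a constant that is in fact zero. We show that a logarithmic barrier on the mirrored multipliers gives a global linear rate for every strongly convex primal mirror map, every connected graph and every noise level. The local objectives need to be relatively strongly convex, but no global smoothness is required. For a narrow barrier, the rate and the noise floor are arbitrarily close to those guaranteed for a single agent who knows the whole objective. Both constants are optimal in the worst case over instances, whatever the dual mirror map. On compact feasible sets we characterize the dual mirror maps that give a global linear rate, and find that no strongly convex one does. For the original class of dual maps we prove exponential convergence after a delay, and an explicit rate without delay in the Lipschitz setting.
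\end{abstract}

\section{Introduction}
Mirror descent is useful because its mirror map $\phi$ can be fitted to the feasible set. The standard example is the entropy on the simplex, whose gradient blows up at the boundary. For a single agent this singularity is harmless. If the objective $\bar f$ is $\mu_f$-strongly convex relative to $\phi$, then It\^o's formula shows that the dynamics $dz_t=-\nabla\bar f(x_t)dt+\sigma dB_t$, $x_t=\nabla\phi^*(z_t)$, satisfy
\begin{equation}\label{eq:central}
\E D_\phi(x^\star,x_t)\le e^{-\mu_ft}D_\phi(x^\star,x_0)+\frac{\sigma^2\|\Delta\phi^*\|_\infty}{2\mu_f}.
\end{equation}
This paper addresses the following question: \emph{Can agents who know only their own objectives, and talk only to their neighbors, achieve \eqref{eq:central} whatever the mirror map?} We study the model
\begin{equation}\label{eq:model}
\min_{x^i\in\cX}\ f(\bx)=\sum_{i=1}^Nf_i(x^i)\quad\text{s.t.}\quad\cL\bx=0,
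\end{equation}
where $N\ge2$, the set $\cX\subseteq\R^d$ is closed and convex, and $\cL$ is the Laplacian of the communication graph.

For \eqref{eq:model}, Borovykh, Kantas, Parpas and Pavliotis \cite{BKPP} introduced Exact Preconditioned Interacting Stochastic Mirror Descent (EPISMD), which uses a second mirror map $\Psi$ for the Lagrange multipliers. Their main result \cite[Section 3.2]{BKPP} is exponential convergence to a neighborhood of the solution. It assumes that both mirror maps are strongly convex with Lipschitz gradients, and that a Rayleigh quotient $\kappa_g$ is positive. The first assumption excludes the entropy. The second is never satisfied (Remark \ref{rem:kappa}). The next example shows that, for the entropy, a better proof alone cannot give a global linear rate.

\begin{example}\label{ex:intro}
Take two nodes joined by an edge of weight $\frac12$, with $\cX=[-1,1]$ and $f_1=f_2=\phi$, where $\phi$ is the binary entropy, $\phi^*(z)=\log\cosh z$. Let $\Psi=\frac12\|\cdot\|^2$ and $\sigma=0$. On states with $z^1=-z^2=z$ and $\lambda^1=-\lambda^2=\lambda$, EPISMD reads
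\[
\dot z=-z-\tanh z-\lambda,\qquad\dot\lambda=\tanh z .
\]
The Bregman distance to the solution is $V=2\log\cosh z+\lambda^2$. Since $|\dot\lambda|<1$, a path with $z_0=0$ satisfies $\sqrt{V_t}\ge\sqrt{V_0}-t$. Hence no bound $V_t\le Ce^{-rt}V_0$ holds for all initial points. Multiplying $\Psi$ by a constant does not remove this obstruction.
\end{example}

On a bounded set the disagreement between nodes is bounded, so the mirrored multipliers move at bounded speed. Our remedy is a dual mirror map for which they never have far to go. The contributions are as follows.
\begin{itemize}
\item With a barrier as the conjugate of the dual mirror map, EPISMD has a global linear rate for every strongly convex $\phi$, every connected graph and every $\sigma$. For a narrow barrier it attains the constants of \eqref{eq:central} up to factors $1\pm\delta$, with $\delta$ arbitrarily small. This is our main result (Proposition \ref{prop:main}).
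\item No dual mirror map improves these constants over all instances (Proposition \ref{prop:sharp}).
\item For compact $\cX$, a global linear rate holds if and only if $D_\Psi(\blambda^\star,\blambda)$ grows at most linearly in $\cL\blambda$ (Proposition \ref{prop:iff}). This fails for every $\Psi$ allowed in \cite{BKPP}.
\item In the Lipschitz setting of \cite{BKPP} we prove an explicit rate that does not involve $\kappa_g$. Outside that setting we prove exponential convergence after a delay, including a case in which the $f_i$ are merely convex (Proposition \ref{prop:other}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
Reference & Type of guarantee & Noise & Non-Lipschitz $\nabla\phi$ with global linear rate\\\midrule
Sun, Shahrampour \cite{SS} & local linear & $\times$ & $\times$\\
Sun et al.\ \cite{SFS} & linear, if an LMI is feasible & $\times$ & $\times$\\
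Qiu et al.\ \cite{Qiu} & sublinear, nonconvex & $\times$ & $\times$\\
Borovykh et al.\ \cite{BKPP} & linear, if $\kappa_g>0$ & $\checkmark$ & $\times$\\\midrule
\textbf{This work} & global linear, optimal constants & $\checkmark$ & $\checkmark$
\end{tabular}
\caption{Guarantees for exact distributed mirror descent. The results of \cite{SFS,Qiu} are in discrete time.}\label{tab}
\end{table}

\subsection{Previous work}
Mirror descent with Brownian noise is analyzed in \cite{RB,MS}, and relative strong convexity is taken from \cite{LFN}. For Euclidean primal-dual flows, global exponential stability is well understood when the objective has a Lipschitz gradient \cite{QL,LN}. Table \ref{tab} lists the closest results with mirror maps. Sun and Shahrampour \cite{SS} prove local exponential convergence of mirror descent with integral feedback. Sun, Fazlyab and Shahrampour \cite{SFS} certify global rates by linear matrix inequalities (LMIs), for smooth objectives and smooth mirror maps. Qiu, Zeng, Mei and Zhang \cite{Qiu} remove the smoothness of the mirror map and obtain an $O(1/T)$ rate for nonconvex problems. None of these works gives a global linear rate for the entropy.

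Our method is closest to the Hamiltonian descent of Maddison, Paulin, Teh, O'Donoghue and Doucet \cite{HD}. We borrow two ideas from that paper: the growth of the kinetic energy should be matched to that of the potential, and the energy should be corrected by a position--momentum cross term whose weight depends on the energy. Their theorem does not apply here, because our friction is nonlinear, our velocity is projected, and there is noise. Cross terms and exponentials of the energy are also standard tools for Langevin equations \cite{MSH,RT}. Non-quadratic Bregman terms for multipliers appear in \cite{Eck}, and couplings that blow up at a barrier are used for synchronization in \cite{LTS}.

\subsection{Notation}
All norms are Euclidean unless marked otherwise, and $D_h(x,y)=h(x)-h(y)-\inp{\nabla h(y)}{x-y}$. Bold letters denote stacked vectors in $\R^{Nd}$, and $\Phi(\bx)=\sum_i\phi(x^i)$. For the weighted adjacency matrix $A$ we put $\cL=(\mathrm{Diag}(A\mathbf 1_N)-A)\otimes I_d$, and $\cL^+$ is the pseudo-inverse. We write $E=\{\bv:\sum_iv^i=0\}$, and $\Pi$ is the orthogonal projection onto $E$. The positive constants $c,C$ may change from line to line. They never depend on $\sigma$, on $t$ or on the initial point.

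\section{Distributed Stochastic Mirror Descent: Barrier Preconditioned Dynamics}
The EPISMD dynamics of \cite{BKPP} are
\begin{equation}\label{eq:sde}
\begin{aligned}
d\bz_t&=-\big(\nabla f(\bx_t)+\cL\bx_t+\cL\blambda_t\big)dt+\sigma\,d\mathbf B_t,&\bx_t&=\nabla\Phi^*(\bz_t),\\
d\bmu_t&=\cL\bx_t\,dt,&\blambda_t&=\nabla\Psi^*(\bmu_t),
\end{aligned}
\end{equation}
where $\mathbf B$ is a standard Brownian motion in $\R^{Nd}$. We keep these equations and change only the dual mirror map. For $a>0$ define $\Psi_a$ through its conjugate,
\begin{equation}\label{eq:barrier}
\Psi_a^*(\bmu)=-a\sum_{i=1}^N\log\Big(1-\frac{\|\mu^i\|^2}{a^4}\Big),\qquad\text{so that}\qquad\lambda^i=\frac{2a\mu^i}{a^4-\|\mu^i\|^2}.
\end{equation}
The variable $\mu^i$ accumulates the disagreement of node $i$ with its neighbors. The barrier confines it to a ball of radius $a^2$, while the multiplier $\lambda^i$ can still take any value. Each node computes $\lambda^i$ by itself, and no inverse of the Laplacian is needed.

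\begin{remark}\label{rem:kappa}
The constant $\kappa_g$ in \cite{BKPP} is the infimum, over $\bx$ and nonzero $\mathbf d_x,\mathbf d_\lambda$, of
\[
\frac{\|(\nabla^2f(\bx)+\cL)\mathbf d_x+\cL\mathbf d_\lambda\|^2_{\nabla^2\Phi^*(\bz)}}{\|\mathbf d_x\|^2+\|\mathbf d_\lambda\|^2}.
\]
Taking $\mathbf d_\lambda\in\ker\cL$ and $\mathbf d_x\to0$ gives $\kappa_g=0$, so the lemma of \cite{BKPP} that asserts $\kappa_g>0$ is incorrect. Restricting $\mathbf d_\lambda$ to the range of $\cL$ does not help: for strongly convex $f$ the numerator vanishes at $\mathbf d_x=-(\nabla^2f+\cL)^{-1}\cL\mathbf d_\lambda$. We therefore use none of the estimates of \cite{BKPP}.
\end{remark}

\section{Convergence Analysis of the Barrier Preconditioned Dynamics}
We first list the assumptions and four technical lemmas, which are proved in Appendix \ref{app}. We then construct a Lyapunov function and prove the main result.

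\subsection{Preliminaries and Assumptions}
Assumptions \ref{as:f}--\ref{as:psi} are in force throughout.

\subsubsection{Model Assumptions}
\begin{assumption}\label{as:f}
The set $\cX$ has nonempty interior. Each $f_i$ is convex and $C^2$ on $\operatorname{int}\cX$, and $\sum_i\nabla f_i(x^\star)=0$ for some $x^\star\in\operatorname{int}\cX$.
\end{assumption}
Most of the results also use strong convexity relative to $\phi$: for some $\mu_f>0$,
\begin{equation}\label{eq:rsc}
\nabla^2f_i\succeq\mu_f\nabla^2\phi\quad\text{on }\operatorname{int}\cX,\qquad i=1,\dots,N.
\end{equation}
We assume no upper bound on $\nabla^2f_i$.

\subsubsection{Network Assumptions}
\begin{assumption}
The graph is undirected and connected, with nonnegative weights.
\end{assumption}
Thus $\cL$ has range $E$. We write $\underline\ell$ and $\overline\ell$ for its smallest and largest positive eigenvalues.

\subsubsection{Mirror Maps}
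\begin{assumption}
The map $\phi$ is a strongly convex Legendre function, its domain has closure $\cX$, and it is $C^2$ on $\operatorname{int}\cX$.
\end{assumption}
Then $\nabla\phi:\operatorname{int}\cX\to\R^d$ is a bijection with inverse $\nabla\phi^*$ \cite[Theorem 26.5]{Roc}, and $\nabla^2\phi^*$ is continuous, positive definite and bounded. We put
\[
M=\|\Delta\Phi^*\|_\infty=N\|\Delta\phi^*\|_\infty<\infty .
\]
The entropy on the simplex is covered, in orthonormal coordinates on the affine hull, and has $M\le N$ in every dimension. The logarithmic barrier of a polytope and the kernel $\frac12\|x\|^2+\frac14\|x\|^4$ are also covered.

\begin{assumption}\label{as:psi}
The conjugate $\Psi^*$ is $C^2$ with positive definite Hessian on an open convex set $\mathcal M\ni0$. For each $\blambda\in\R^{Nd}$, the function $\bmu\mapsto\Psi^*(\bmu)-\inp{\blambda}{\bmu}$ on $\mathcal M$ has compact sublevel sets.
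\end{assumption}
This holds for $\Psi_a$ and for every $C^2$ strongly convex $\Psi$ with Lipschitz gradient. An \emph{initial point} is any $(\bz_0,\bmu_0)\in\R^{Nd}\times(\mathcal M\cap E)$. The usual choice is $\bmu_0=0$.

Put $\bx^\star=\mathbf 1_N\otimes x^\star$, $\bz^\star=\nabla\Phi(\bx^\star)$ and $\bzeta=\cL^+\nabla f(\bx^\star)$. Let $\bmu^\star$ minimize $\Psi^*(\bmu)+\inp{\bzeta}{\bmu}$ over $\mathcal M\cap E$, and let $\blambda^\star=\nabla\Psi^*(\bmu^\star)$. Then $\Pi\blambda^\star=-\bzeta$. Since $\nabla f(\bx^\star)\in E$, this gives the optimality condition $\nabla f(\bx^\star)+\cL\blambda^\star=0$. We measure the error by
\[
V=K+P,\qquad K=D_\Phi(\bx^\star,\bx)=D_{\Phi^*}(\bz,\bz^\star),\qquad P=D_\Psi(\blambda^\star,\blambda)=D_{\Psi^*}(\bmu,\bmu^\star).
\]
This is the function $V_1+V_2$ of \cite{BKPP}.

\begin{definition}
The dynamics have a \emph{global linear rate} if there are $C,r>0$ such that
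\begin{equation}\label{eq:LR}
\E V_t\le Ce^{-rt}V_0+C\sigma^2
\end{equation}
for all $t\ge0$, all $\sigma\ge0$ and all initial points.
\end{definition}

We use the variables
\[
\by=\bz-\bz^\star,\qquad\bq=\cL^+(\bmu-\bmu^\star),\qquad\bu=\bx-\bx^\star,\qquad\bg=\nabla f(\bx)-\nabla f(\bx^\star)+\cL\bx .
\]
The vector $\bq$ ranges over a convex open subset $\mathcal Q\ni0$ of $E$. We regard $K$ as a function of $\by$ and $P$ as a function of $\bq$, so that $\nabla K=\bu$ and $\nabla P=\cL(\blambda-\blambda^\star)\in E$. Then \eqref{eq:sde} becomes
\begin{equation}\label{eq:ham}
d\by_t=-(\bg_t+\nabla P(\bq_t))\,dt+\sigma\,d\mathbf B_t,\qquad d\bq_t=\Pi\bu_t\,dt.
\end{equation}
This is a damped Hamiltonian system with kinetic energy $K$ and potential $P$. Denote its generator by $\cA$, and put
\[
S=\inp{\by}{\bu},\qquad G=\inp{\bg}{\bu},\qquad T=\inp{\nabla P}{\bq}.
\]
Convexity gives $S\ge K$, $T\ge P$ and $G\ge0$. Under \eqref{eq:rsc} we have $G\ge\mu_fS$. Since $\inp{\nabla P}{\Pi\bu}=\inp{\nabla P}{\bu}$,
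\begin{equation}\label{eq:energy}
\cA V=-G+\tfrac{\sigma^2}2\Delta\Phi^*(\bz).
\end{equation}

The first lemma replaces global smoothness by convexity and smoothness near the solution.

\begin{lemma}\label{lem:growth}
Let $F$ be convex and $C^2$ on an open convex neighborhood of $0$, with $F(0)=0$ and $\nabla F(0)=0$. Then $\|\nabla F(w)\|\le C(\sqrt s+s)$, where $s=\inp{\nabla F(w)}{w}$. If $\nabla^2F(0)\succ0$, then also $\|w\|\le C(\sqrt{F(w)}+F(w))$. In particular,
\begin{equation}\label{eq:growth}
\|\by\|\le C(\sqrt K+K),\qquad\|\bg\|\le C(\sqrt G+G),\qquad\|\bq\|\le C(\sqrt P+P),
\end{equation}
and the first two constants do not depend on $\Psi$.
\end{lemma}

Since $\nabla^2K\preceq MI$, we also have $\|\bu\|^2\le2MK$. If $\cX$ is compact then $\bu$ is bounded, and therefore
\begin{equation}\label{eq:compact}
\|\by\|\,\|\bu\|\le C(\sqrt K+K)\min\{1,\sqrt K\}\le CK .
\end{equation}

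\begin{lemma}\label{lem:gronwall}
Equation \eqref{eq:ham} has a unique solution for all $t\ge0$. If $U\ge0$ is $C^2$ in $\by$ and $C^1$ in $\bq$, and $\cA U\le-rU+b$ with $r>0$ and $b\ge0$, then $\E U_t\le e^{-rt}U_0+b/r$.
\end{lemma}

The next lemma controls the effect of the projection in \eqref{eq:ham}. Its factor $2$ is what leads to the optimal rate.

\begin{lemma}\label{lem:virial}
For each $\eps\in(0,1)$ there is $h_0>0$, independent of $\Psi$, such that for all $\by$,
\[
(1-\eps)\inp{\by}{\Pi\bu}\le2\,(1+K/h_0)\,(S-K).
\]
\end{lemma}

Finally, we record the properties of the barrier.

\begin{lemma}\label{lem:barrier}
Let $\Psi=\Psi_a$, $\omega=\min_i(1-\|\mu^{\star i}\|^2/a^4)>0$ and $\beta_a=\max\{a^{3/2},2a^2\sqrt N\}/\underline\ell$. Then:
\begin{description}
\item[(i)] $\omega\ge1-a^2\|\bzeta\|^2$, and $P\le a^3\|\bzeta\|^2$ at $\bmu=0$;
\item[(ii)] $\|\bq\|\le\beta_a\min\{1,\sqrt P\}$;
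\item[(iii)] $T\ge(1+\omega)P$ and $T\ge\omega P^2/(8aN)$.
\end{description}
\end{lemma}

\subsection{Convergence Analysis}
The dissipation in \eqref{eq:energy} vanishes at $\by=0$, however large $P$ is. We therefore use the Lyapunov function
\begin{equation}\label{eq:W}
W=V+\inp{\by}{\bv(\bq,V)} .
\end{equation}
Here $\bv:\mathcal Q\times[0,\infty)\to E$ is a field for which $\bv$, $\nabla_q\bv$, $\partial_h\bv$ and $\partial_h^2\bv$ are continuous. We say that $\bv$ has \emph{size} $\eta$ if
\begin{equation}\label{eq:size}
\|\bv(\bq,h)\|+h\|\partial_h\bv(\bq,h)\|+h^2\|\partial_h^2\bv(\bq,h)\|\le\eta\min\{1,\sqrt h\}\quad\text{whenever }P(\bq)\le h .
\end{equation}
Below, $\bv$ and its derivatives are evaluated at $(\bq,V)$.

\begin{lemma}\label{lem:lyap}
There is $C_0\ge1$, independent of $\Psi$, $\sigma$ and $\bv$, with the following properties. Let $\bv$ have size $\eta$, and put $R=\inp{\by}{(\nabla_q\bv)\Pi\bu}-\inp{\nabla P}{\bv}$.
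\begin{description}
\item[(I)] We have $|W-V|\le C_0\eta V$ and
\begin{equation}\label{eq:drift}
\cA W\le-(1-C_0\eta)G+C_0\eta\sqrt{G\min\{1,V\}}+R+(1+C_0\eta)\frac{\sigma^2M}2 .
\end{equation}
\item[(II)] If $C_0\eta\le\frac14$, then $\|\nabla_yW\|\le2\|\bu\|+\min\{1,\sqrt V\}$ and
\begin{equation}\label{eq:drift2}
\cA W\le-\tfrac12G+C_0^2\eta^2\min\{1,V\}+R+\sigma^2M .
\end{equation}
\item[(III)] Suppose that \eqref{eq:rsc} holds and that some field $\bar\bv$ of finite size satisfies
\[
\inp{\by}{(\nabla_q\bar\bv)\Pi\bu}\le CS,\qquad\inp{\nabla P}{\bar\bv}\ge cV\,\mathbf 1_{\{P\ge V/2\}} .
\]
Then the dynamics have a global linear rate.
\end{description}
\end{lemma}

\begin{proof}
Put $\xi=\inp{\by}{\partial_h\bv}$. Direct differentiation gives $\nabla_yW=(1+\xi)\bu+\bv$ and
\[
\cA W=(1+\xi)\cA V-\inp{\bg}{\bv}+R+\frac{\sigma^2}2\Big(2\inp{\bu}{\partial_h\bv}+\inp{\by}{\partial_h^2\bv}\|\bu\|^2\Big).
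\]
By \eqref{eq:growth}, $\|\by\|\min\{1,\sqrt V\}\le CV$. Together with \eqref{eq:size} and $\|\bu\|^2\le2MV$, this yields
\[
|\inp{\by}{\bv}|\le C\eta V,\qquad|\xi|\le C\eta,\qquad|\inp{\bu}{\partial_h\bv}|\le\sqrt{2M}\,\eta,\qquad|\inp{\by}{\partial_h^2\bv}|\,\|\bu\|^2\le CM\eta .
\]
(At $V=0$ all four quantities vanish.) The bound on $\bg$ in \eqref{eq:growth} gives
\[
|\inp{\bg}{\bv}|\le C\eta\big(G+\sqrt{G\min\{1,V\}}\big).
\]
None of these constants depends on $\Psi$. Substituting \eqref{eq:energy} proves (I). Part (II) follows from the formula for $\nabla_yW$ and from $C_0\eta\sqrt{Gm}\le\frac14G+C_0^2\eta^2m$.

For (III), apply (II) to $\bv=\eps\bar\bv$ with $\eps$ small. This gives
\[
\cA W\le-\big(\tfrac12\mu_f-C\eps\big)S-c\eps V\,\mathbf 1_{\{P\ge V/2\}}+C\eps^2V+\sigma^2M .
\]
If $P<V/2$, then $S\ge K>V/2$. Hence $\cA W\le-\frac12c\eps V+\sigma^2M$ everywhere, once $\eps$ is small enough. Since $\frac34V\le W\le\frac54V$, Lemma \ref{lem:gronwall} gives \eqref{eq:LR}.
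\end{proof}

We can now prove the main result.

\begin{proposition}[Convergence of the barrier preconditioned dynamics]\label{prop:main}
Let Assumptions \ref{as:f}--3 and \eqref{eq:rsc} hold, and consider \eqref{eq:sde} with $\Psi=\Psi_a$.
\begin{description}
\item[(I)] For every $a>0$ the dynamics have a global linear rate.
\item[(II)] For every $\delta\in(0,1)$ there is $a_0>0$ such that, for all $a\le a_0$, all $\sigma\ge0$, all initial points and all $t\ge0$,
\begin{equation}\label{eq:main}
\E V_t\le(1+\delta)\Big(e^{-(1-\delta)\mu_ft}\,V_0+\frac{\sigma^2\|\Delta\Phi^*\|_\infty}{2\mu_f}\Big).
\end{equation}
\end{description}
\end{proposition}

\begin{proof}
Given $\eps\in(0,1)$, take $h_0$ from Lemma \ref{lem:virial}, and put
\[
\bar\bv(\bq,h)=\frac{\bq}{1+h/h_0},\qquad\theta=\frac1{1+V/h_0}.
\]
By Lemma \ref{lem:barrier}(ii), $\bar\bv$ has size $4\beta_a$. Since $\theta(1+K/h_0)\le1$, Lemma \ref{lem:virial} gives
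\begin{equation}\label{eq:two}
\inp{\by}{(\nabla_q\bar\bv)\Pi\bu}=\theta\inp{\by}{\Pi\bu}\le\frac{2}{1-\eps}(S-K),\qquad\inp{\nabla P}{\bar\bv}=\theta T .
\end{equation}

For (I), take $\eps=\frac12$. Lemma \ref{lem:barrier}(iii) gives $T\ge cP(1+P)$, so $\theta T\ge cV$ when $P\ge V/2$. Now apply Lemma \ref{lem:lyap}(III).

For (II), let $\eps<\frac16$. Since $C_0$ and $h_0$ do not depend on $a$, all sufficiently small $a$ satisfy
\begin{equation}\label{eq:acond}
2C_0\mu_f\beta_a\le\eps\min\{\tfrac12,\sqrt{\mu_f}\},\qquad a^2\|\bzeta\|^2\le\eps,\qquad32Na\le\eps^2h_0 .
\end{equation}
Take $\bv=\kappa\bar\bv$ with $\kappa=\frac12(1-\eps)^2\mu_f$. This field has size $\eta=2\mu_f\beta_a$. We have
\[
C_0\eta\sqrt{GV}\le\frac\eps2G+\frac{C_0^2\eta^2}{2\eps}V\le\frac\eps2G+\eps\mu_fV .
\]
Hence \eqref{eq:drift}, \eqref{eq:two} and $G\ge\mu_fS$ give
\begin{align}
\cA W&\le-(1-\eps)\mu_fS+(1-\eps)\mu_f(S-K)-\kappa\theta T+\eps\mu_fV+(1+\eps)\frac{\sigma^2M}2\notag\\
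&=-(1-\eps)\mu_fK-\kappa\theta T+\eps\mu_fV+(1+\eps)\frac{\sigma^2M}2 .\label{eq:step}
\end{align}
It remains to bound $\theta T$ from below. By Lemma \ref{lem:barrier}(i) and \eqref{eq:acond}, $\omega\ge1-\eps\ge\frac12$. Averaging the two inequalities of Lemma \ref{lem:barrier}(iii) with weights $1-\eps$ and $\eps$, we obtain
\[
T\ge(1-\eps)(2-\eps)P+\frac{\eps P^2}{16aN}\ge(2-3\eps)\,P\Big(1+\frac P{\eps h_0}\Big).
\]
If $P\ge\eps V$, this gives $\theta T\ge(2-3\eps)P$. If $P<\eps V$, we use only $\theta T\ge0$. In both cases $\theta T\ge(2-3\eps)(P-\eps V)$, and so
\[
\kappa\theta T\ge(1-4\eps)\mu_fP-\eps\mu_fV .
\]
Substituting in \eqref{eq:step},
\[
\cA W\le-(1-6\eps)\mu_fV+(1+\eps)\frac{\sigma^2M}2 .
\]
Moreover $|W-V|\le\eps V$. Lemma \ref{lem:gronwall} with $r=\mu_f(1-6\eps)/(1+\eps)$ therefore yields
\[
\E V_t\le\frac{1+\eps}{1-\eps}\,e^{-rt}V_0+\frac{(1+\eps)^2}{(1-\eps)(1-6\eps)}\,\frac{\sigma^2M}{2\mu_f}.
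\]
Choosing $\eps$ small in terms of $\delta$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Suppose that all nodes start at $x_0$, with $\bmu_0=0$. By Lemma \ref{lem:barrier}(i), \eqref{eq:main} implies
\[
\frac1N\sum_{i=1}^N\E D_\phi(x^\star,x^i_t)\le(1+\delta)\Big(e^{-(1-\delta)\mu_ft}\Big(D_\phi(x^\star,x_0)+\frac{a^3\|\bzeta\|^2}N\Big)+\frac{\sigma^2\|\Delta\phi^*\|_\infty}{2\mu_f}\Big).
\]
This is \eqref{eq:central} up to $\delta$ and a term that vanishes with $a$. The graph and the conditioning of $f$ and $\phi$ affect the admissible values of $a$ through \eqref{eq:acond}. They do not affect the rate or the noise floor.
\end{remark}

The constants in \eqref{eq:main} are optimal in the following sense.

\begin{proposition}[Optimality of the constants]\label{prop:sharp}
Let $f_i=\mu_f\phi$ for all $i$, and let the graph and $\Psi$ be arbitrary. Suppose that $\E V_t\le Ce^{-rt}V_0+b\sigma^2$ for all $t$, $\sigma$ and initial points.
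\begin{description}
\item[(I)] If $\cX$ is compact, then $r\le\mu_f$.
\item[(II)] If $\phi=\frac12\|\cdot\|^2$, then $\displaystyle b\ge\frac{N-1}N\cdot\frac{\mu_f}{\mu_f+\overline\ell}\cdot\frac M{2\mu_f}$.
\end{description}
\end{proposition}

The first two factors in (II) tend to one as $N\to\infty$ and $\overline\ell/\mu_f\to0$.

\begin{proof}
(I) Let $\sigma=0$, $\bq_0=0$ and $\by_0=s\,\mathbf 1_N\otimes w$ with $w\ne0$. The nodes remain in consensus, so $\bq_t=0$ and $\by_t=e^{-\mu_ft}\by_0$. The function $s\mapsto K(s\,\mathbf 1_N\otimes w)$ is convex, vanishes only at $0$, and has a bounded derivative. Its ratio to $s$ therefore has a finite positive limit as $s\to\infty$. Thus $V_t/V_0\to e^{-\mu_ft}$ for each $t$, which forces $r\le\mu_f$.

(II) Here $M=Nd$. Start at $\by_0=\bq_0=0$, and put $H=\nabla^2P(0)$ and $\Gamma=\mu_fI+\cL$. For each Brownian path, $(\by_t-\sigma\mathbf B_t,\bq_t)$ solves an ordinary differential equation that is $C^1$ in the state and in $\sigma$. Hence $(\by_t,\bq_t)/\sigma$ converges, as $\sigma\to0$, to the solution of
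\[
dY=-(\Gamma Y+HQ)\,dt+d\mathbf B,\qquad dQ=\Pi Y\,dt,\qquad Y_0=Q_0=0 .
\]
By Fatou's lemma, $\frac12\E(\|Y_t\|^2+\inp{Q_t}{HQ_t})\le b$ for all $t$. In particular, the second moments are bounded. Write $[\,\cdot\,]_t$ for the expected average over $[0,t]$. It\^o's formula for $\frac12\|\Pi Y\|^2+\frac12\inp Q{HQ}$ and for $\inp YQ+\frac12\inp Q{\Gamma Q}$ gives, as $t\to\infty$,
\[
[\inp{\Pi Y}{\Gamma\Pi Y}]_t=\tfrac12(N-1)d+o(1),\qquad[\inp Q{HQ}]_t=[\|\Pi Y\|^2]_t+o(1).
\]
Therefore $b\ge\liminf_t[\|\Pi Y\|^2]_t\ge(N-1)d/(2(\mu_f+\overline\ell))$.
\end{proof}

\subsection{Choosing the Dual Mirror Map}
The barrier is not the only way around Example \ref{ex:intro}. On compact sets we can describe all the dual maps that succeed.

\begin{proposition}\label{prop:iff}
Let $\cX$ be compact and let \eqref{eq:rsc} hold. The following are equivalent.
\begin{description}
\item[(a)] The dynamics have a global linear rate.
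\item[(b)] There are $C,r>0$ such that \eqref{eq:LR} holds for $\sigma=0$, all $t$ and all initial points.
\item[(c)] There is $C$ such that $D_\Psi(\blambda^\star,\blambda)\le C(1+\|\cL\blambda\|)$ for all $\blambda\in\nabla\Psi^*(\mathcal M\cap E)$.
\end{description}
\end{proposition}

\begin{proof}
Since $\nabla P=\cL\blambda-\cL\blambda^\star$, condition (c) says that $P\le C_1(1+\|\nabla P\|)$ on $\mathcal Q$ for some $C_1$. Clearly (a) implies (b).

Assume (b), and choose $t_0$ with $Ce^{-rt_0}\le\frac12$. Start at $\by_0=0$ and $\bq_0=\bq$. Then $P(\bq_{t_0})\le\frac12P(\bq)$ and $\|\bq_{t_0}-\bq\|\le t_0\sqrt N\operatorname{diam}\cX$. By convexity,
\[
\tfrac12P(\bq)\le P(\bq)-P(\bq_{t_0})\le t_0\sqrt N\operatorname{diam}\cX\;\|\nabla P(\bq)\|,
\]
which gives (c).

Assume (c). Where $P\ge2C_1$ we have $\|\nabla P\|\ge P/(2C_1)$. On the compact convex set $\{P\le2C_1\}$ the function $P$ is strongly convex, so $\|\nabla P\|^2\ge cP$ there. Hence
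\begin{equation}\label{eq:PL}
\|\nabla P\|^2\ge cP(1+P)\quad\text{on }\mathcal Q .
\end{equation}
For $\tau>0$ let $\bp=\bp_\tau(\bq)$ minimize $P(\bp)+\|\bp-\bq\|^2/(2\tau)$ over $\mathcal Q$, and put $\bv_\tau=\bq-\bp=\tau\nabla P(\bp)$. By the implicit function theorem, $\bv_\tau(\bq)$ is $C^1$ in $(\bq,\tau)$, and $\nabla_q\bv_\tau=I-(I+\tau\nabla^2P(\bp))^{-1}$ has norm at most one. Minimality gives $\|\bv_\tau\|^2\le2\tau P(\bq)$. Convexity, used twice, gives
\begin{equation}\label{eq:prox}
\inp{\nabla P(\bq)}{\bv_\tau}\ge P(\bq)-P(\bp)\ge\tau\|\nabla P(\bp)\|^2\ge0 .
\end{equation}
Fix a smooth $\chi\ge0$ supported in $[1,2]$ with $\int\chi(s)\,ds/s=1$, and define
\[
\bar\bv(\bq,h)=\int_0^\infty\chi\big((1+h)\tau\big)\,\bv_\tau(\bq)\,\frac{d\tau}\tau .
\]
On the support of the integrand, $1\le(1+h)\tau\le2$. Thus $\|\bv_\tau\|^2\le4h/(1+h)$ when $P(\bq)\le h$. Each application of $\partial_h$ falls on $\chi$ and produces a factor $\tau$, and $h\tau\le2$. So $\bar\bv$ has finite size. By \eqref{eq:compact}, $\inp{\by}{(\nabla_q\bar\bv)\Pi\bu}\le CS$.

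Now take $h=V$ and suppose that $P(\bq)\ge V/2$. If $P(\bp)\le V/4$, the first inequality of \eqref{eq:prox} gives $\inp{\nabla P(\bq)}{\bv_\tau}\ge V/4$. Otherwise \eqref{eq:PL} and \eqref{eq:prox} give
\[
\inp{\nabla P(\bq)}{\bv_\tau}\ge\frac c{1+V}\cdot\frac V4\Big(1+\frac V4\Big)\ge\frac{cV}{16}.
\]
Integrating in $\tau$ verifies the remaining hypothesis of Lemma \ref{lem:lyap}(III), and (a) follows.
\end{proof}

\begin{example}
If $\Psi$ is strongly convex, then $\nabla\Psi^*$ is Lipschitz on $\R^{Nd}$. Hence $\|\nabla P\|^2\le CP$, while $P$ is unbounded, and (c) fails. This includes every quadratic preconditioner.

The hyperbolic entropy, $\Psi^*(\bmu)=\sum_{j=1}^{Nd}\cosh\mu_j$, satisfies (c). Indeed, for nonzero $\bmu\in E$ and $m=\|\bmu\|_\infty$, we have $P\le C\cosh m$ and $\|\Pi\blambda\|\ge\inp{\blambda}{\bmu}/\|\bmu\|\ge(\sinh m)/\sqrt{Nd}$.
\end{example}

\section{Analysis for Other Dual Mirror Maps}
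We now return to the dual maps used in \cite{BKPP}. Part (I) below establishes the rate sought there, in the Lipschitz setting. Part (II) allows any primal mirror map. Part (III) drops \eqref{eq:rsc}, and covers least squares on the simplex with a unique interior solution.

\begin{proposition}\label{prop:other}
The following hold for all $t\ge0$ and all initial points.
\begin{description}
\item[(I)] Suppose that \eqref{eq:rsc} holds, $\mu_\Phi I\preceq\nabla^2\phi\preceq L_\Phi I$, $\nabla^2f_i\preceq L_f\nabla^2\phi$ and $\nabla^2\Psi^*\succeq L_\Psi^{-1}I$. Then, for all $\sigma$,
\[
\E V_t\le3e^{-rt}V_0+\frac{\sigma^2M}r,\qquad r=\frac13\min\Big\{\frac{\underline\ell^{\,2}}{L_\Psi(L_fL_\Phi+\underline\ell)},\ \frac{\mu_f}4\sqrt{\frac{\mu_\Phi}{L_\Phi}}\Big\}.
\]
\item[(II)] Suppose only that \eqref{eq:rsc} holds and $\nabla^2\Psi^*\succeq L_\Psi^{-1}I$. Then, for all $\sigma$,
\[
\E V_t\le CV_0\exp\Big(\frac{C\sqrt{V_0}-ct}{1+\sigma^2}\Big)+C\sigma^2(1+\sigma^2).
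\]
\item[(III)] Suppose only that $\cX$ is compact and $\sum_i\nabla^2f_i(x^\star)\succ0$. Then there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$,
\[
\E V_t\le CV_0\,e^{2V_0-ct}+C\sigma^2 .
\]
\end{description}
\end{proposition}

For compact $\cX$ and quadratic $\Psi$, the order $\sqrt{V_0}$ of the delay in (II) cannot be reduced. In that case $\sqrt P$ is a norm and $\bq$ has bounded speed, so $\sqrt{V_t}\ge\sqrt{V_0}-Ct$ whenever $\by_0=0$.

\begin{proof}
(I) Let $k$ be the first entry of the minimum, $\eps=3r$ and $B=L_fL_\Phi I+\cL$. For $W=V+\eps\inp{\by}{\bq}$,
\[
\cA W\le-G-\eps\inp{\bg}{\bq}+\eps\inp{\by}{\Pi\bu}-\eps T+\tfrac12\sigma^2M .
\]
On $E$ we have $\nabla^2P\succeq\cL^2/L_\Psi\succeq kB$. So both $T$ and $2P$ are at least $k\inp{\bq}{B\bq}$. Also $\bg=\bar B\bu$, where $\bar B$ is an average of the matrices $\nabla^2f+\cL$ and satisfies $0\preceq\bar B\preceq B$. The Cauchy--Schwarz inequality for $\bar B$ and $\eps\le k$ give
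\[
\eps|\inp{\bg}{\bq}|\le\eps\sqrt{GT/k}\le\tfrac12G+\tfrac12\eps T .
\]
Since $\|\by\|^2\le L_\Phi S$ and $\|\bu\|^2\le S/\mu_\Phi$, we have $\eps\inp{\by}{\Pi\bu}\le\frac14\mu_fS\le\frac14G$. Therefore $\cA W\le-\frac12\eps V+\frac12\sigma^2M$.

Finally, $\|\by\|^2\le2L_\Phi K$, $\|\bq\|^2\le2P/(kL_fL_\Phi)$ and $\eps^2\le kL_f/4$. These imply $|W-V|\le V/2$, and Lemma \ref{lem:gronwall} gives the claim.

(II) Take $\bv=\eps\bq/\sqrt{1+h}$. Since $\|\bq\|\le C\sqrt P$, this field has size $C\eps$. Since $\|\by\|\|\bu\|\le CK\sqrt{1+K}$, we have $R\le C\eps K-\eps P/\sqrt{1+V}$. For a fixed small $\eps$, Lemma \ref{lem:lyap}(II) then gives
\[
\cA W\le-c_1\min\{W,\sqrt W\}+\sigma^2M,\qquad\|\nabla_yW\|^2\le CW .
\]
For $\gamma\in(0,1]$ let $F(w)=\cosh(\gamma\sqrt w)-1$, which is smooth on $[0,\infty)$. Both $F'$ and $wF''$ lie between $0$ and $\gamma^2(1+F)$. With $s=\gamma\sqrt w$,
\[
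F'(w)\min\{w,\sqrt w\}\ge\tfrac\gamma2\min\{s,1\}\sinh s\ge\tfrac\gamma2\tanh(s/2)\sinh s=\tfrac\gamma2F(w).
\]
So $U=F(W)$ satisfies $\cA U\le-\frac12c_1\gamma U+C_1\sigma^2\gamma^2(1+U)$, with $C_1$ independent of $\gamma$. Choose $\gamma=\min\{1,c_1/(4C_1)\}/(1+\sigma^2)$, so that $\cA U\le-\frac14c_1\gamma U+C_1\sigma^2\gamma^2$. Now apply Lemma \ref{lem:gronwall} and use $\frac12\gamma^2w\le F(w)\le\frac12\gamma^2we^{\gamma\sqrt w}$.

(III) The matrix $\nabla^2f(\bx^\star)+\cL$ is positive definite. Apply Lemma \ref{lem:growth} to the function $D_f(\bx^\star+\bu,\bx^\star)+\frac12\inp{\bu}{\cL\bu}$, which is at most $G$. This gives $\|\bu\|\le C(\sqrt G+G)$. On the other hand, $K\le\|\by\|\|\bu\|$ and \eqref{eq:growth} give $\|\bu\|\ge c\min\{1,\sqrt K\}$. Hence $G\ge c\min\{1,K\}$.

Take $\bv=\eps\bq/(1+h)$, which has size $C\eps$ by \eqref{eq:growth}. By \eqref{eq:compact}, $R\le\eps(CK-P)/(1+V)$. For a fixed small $\eps$, Lemma \ref{lem:lyap}(II) gives $\cA W\le-c_1\min\{1,W\}+\sigma^2M$ and $\|\nabla_yW\|\le C$. Thus $U=e^W-1$ satisfies $\cA U\le-c_1U+C_1\sigma^2(1+U)$. Take $\sigma_0^2=c_1/(2C_1)$, apply Lemma \ref{lem:gronwall}, and use $W\le U\le We^W$.
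\end{proof}

\section{Discussion}
In \cite{BKPP} the dual mirror map serves to compensate for an ill-conditioned graph. Our results show that it also decides whether a global linear rate exists. With a suitable choice, the continuous-time guarantee is that of a single agent.

The price is stiffness, because $\nabla^2\Psi_a^*\succeq2a^{-3}I$. An explicit discretization would need small steps, and \eqref{eq:main} is not a bound on the number of iterations or communications. The threshold $a_0$ also depends on the instance, although Proposition \ref{prop:main}(I) needs no tuning. Schemes that treat the multipliers implicitly are a natural next step. We have not considered solutions on the boundary of $\cX$, where $\bz^\star$ does not exist.

\begin{thebibliography}{99}\small
\bibitem{BKPP} A. Borovykh, N. Kantas, P. Parpas and G. A. Pavliotis, \emph{Stochastic mirror descent for convex optimization with consensus constraints}, arXiv:2201.08642. Section numbers refer to the revised version.
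\bibitem{Eck} J. Eckstein, \emph{Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming}, Math. Oper. Res. 18 (1993).
\bibitem{LTS} J. G. Lee, S. Trenn and H. Shim, \emph{Synchronization with prescribed transient behavior: heterogeneous multi-agent systems under funnel coupling}, Automatica 141 (2022).
\bibitem{LN} M. Li and M. Nagahara, \emph{Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions}, arXiv:2410.02192.
\bibitem{LFN} H. Lu, R. M. Freund and Y. Nesterov, \emph{Relatively smooth convex optimization by first-order methods, and applications}, SIAM J. Optim. 28 (2018).
\bibitem{HD} C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue and A. Doucet, \emph{Hamiltonian descent methods}, arXiv:1809.05042.
\bibitem{MSH} J. C. Mattingly, A. M. Stuart and D. J. Higham, \emph{Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise}, Stochastic Process. Appl. 101 (2002).
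\bibitem{MS} P. Mertikopoulos and M. Staudigl, \emph{On the convergence of gradient-like flows with noisy gradient input}, SIAM J. Optim. 28 (2018).
\bibitem{Qiu} J. Qiu, Z. Zeng, L. Mei and J. Zhang, \emph{A new kernel regularity condition for distributed mirror descent: broader coverage and simpler analysis}, arXiv:2603.12838.
\bibitem{QL} G. Qu and N. Li, \emph{On the exponential stability of primal-dual gradient dynamics}, arXiv:1803.01825.
\bibitem{RB} M. Raginsky and J. Bouvrie, \emph{Continuous-time stochastic mirror descent on a network: variance reduction, consensus, convergence}, IEEE Conference on Decision and Control, 2012.
\bibitem{RT} L. Rey-Bellet and L. E. Thomas, \emph{Exponential convergence to non-equilibrium stationary states in classical statistical mechanics}, Comm. Math. Phys. 225 (2002).
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
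\bibitem{SFS} Y. Sun, M. Fazlyab and S. Shahrampour, \emph{On centralized and distributed mirror descent: convergence analysis using quadratic constraints}, arXiv:2105.14385.
\bibitem{SS} Y. Sun and S. Shahrampour, \emph{Linear convergence of distributed mirror descent with integral feedback for strongly convex problems}, arXiv:2011.12233.
\end{thebibliography}

\appendix
\section{Auxiliary results}\label{app}

\paragraph{Proof of Lemma \ref{lem:growth}.}
Choose $\rho,m>0$ such that $F$ is defined and satisfies $F(p)\le m\|p\|^2$ for $\|p\|\le\rho$. For such $p$, convexity and $F\ge0$ give
\[
\inp{\nabla F(w)}p\le F(p)-F(w)+s\le m\|p\|^2+s .
\]
Take $p$ in the direction of $\nabla F(w)$, with length $\min\{\rho,\sqrt s\}$. This gives $\|\nabla F(w)\|\le(m+1)\sqrt s+s/\rho$. If $s=0$, let the length tend to zero instead.

If $\nabla^2F(0)\succ0$, decrease $\rho$ so that $F(w)\ge c\|w\|^2$ for $\|w\|\le\rho$. Convexity then gives $F(w)\ge c\rho\|w\|$ for $\|w\|\ge\rho$, and the second claim follows.

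For \eqref{eq:growth}, take $F$ to be $K$, then $\bu\mapsto D_f(\bx^\star+\bu,\bx^\star)+\frac12\inp{\bu}{\cL\bu}$, whose gradient is $\bg$, and then $P$. \qed

\paragraph{Proof of Lemma \ref{lem:gronwall}.}
The drift is locally Lipschitz on $\R^{Nd}\times\mathcal Q$. The function $V$ has compact sublevel sets in this space, by \eqref{eq:growth} and Assumption \ref{as:psi}. Let $\tau_n$ be the exit time from $\{V<n\}$. By \eqref{eq:energy}, $n\,\mathbb P(\tau_n\le t)\le V_0+\sigma^2Mt/2$ for $n>V_0$. Hence $\tau_n\to\infty$ almost surely, and the solution is global.

Since $\bq$ has finite variation, It\^o's formula applies to $e^{rt}U$. It gives
\[
\E\big[e^{r(t\wedge\tau_n)}U_{t\wedge\tau_n}\big]\le U_0+\frac br(e^{rt}-1).
\]
Fatou's lemma completes the proof. \qed

\paragraph{Proof of Lemma \ref{lem:virial}.}
The matrix $H=I_N\otimes\nabla^2\phi^*(z^\star)$ is positive definite and commutes with $\Pi$, so $\Pi H\preceq H$. As $\by\to0$,
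\[
\inp{\by}{\Pi\bu}\le\inp{\by}{H\by}+o(\|\by\|^2),\qquad2(S-K)=\inp{\by}{H\by}+o(\|\by\|^2).
\]
So there is $k_0>0$ such that $(1-\eps)\inp{\by}{\Pi\bu}\le2(S-K)$ when $K\le k_0$.

Next, $S-K=D_\Phi(\bx^\star+\bu,\bx^\star)$, and Lemma \ref{lem:growth} gives $\|\bu\|\le C(\sqrt{S-K}+(S-K))$. In particular, $S-K\to0$ forces $\bu\to0$, and hence $K\to0$. Thus $S-K$ is bounded away from zero on $\{K\ge k_0\}$. On that set we therefore have $\|\by\|\|\bu\|\le C_1K(S-K)$, for some $C_1$ depending on $k_0$. Take $h_0=2/C_1$. \qed

\paragraph{Proof of Lemma \ref{lem:barrier}.}
We have $\nabla^2\Psi_a^*\succeq2a^{-3}I$, $\Psi_a^*(0)=0$ and $\nabla\Psi_a^*(0)=0$. Comparing $\bmu^\star$ with $0$ in its definition gives
\[
a^{-3}\|\bmu^\star\|^2\le\Psi_a^*(\bmu^\star)\le\|\bzeta\|\|\bmu^\star\| .
\]
Hence $\|\bmu^\star\|\le a^3\|\bzeta\|$. At $\bmu=0$ we have $P=-\Psi_a^*(\bmu^\star)-\inp{\bzeta}{\bmu^\star}\le\|\bzeta\|\|\bmu^\star\|$. This proves (i).

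Part (ii) follows from $\|\bmu-\bmu^\star\|^2\le a^3P$, $\|\bmu-\bmu^\star\|\le2a^2\sqrt N$ and $\|\bq\|\le\|\bmu-\bmu^\star\|/\underline\ell$.

For (iii), fix a node $i$ and put
\[
s=\mu^i/a^2,\qquad s^\star=\mu^{\star i}/a^2,\qquad w=1-\|s\|^2,\qquad w^\star=1-\|s^\star\|^2,\qquad k=\log(w^\star/w).
\]
With $b(s)=-\log(1-\|s\|^2)$, let $p_i=D_b(s,s^\star)$ and $p_i'=D_b(s^\star,s)$. Then $P=a\sum_ip_i$ and $T=\inp{\blambda-\blambda^\star}{\bmu-\bmu^\star}=a\sum_i(p_i+p_i')$.

Let $\gamma(k)=e^k-1-k$. From $2\inp{s^\star}{s-s^\star}=w^\star-w-\|s-s^\star\|^2$ and the analogous identity for $s$, we obtain
\[
p_i=\gamma(-k)+\frac{\|s-s^\star\|^2}{w^\star},\qquad p_i'=\gamma(k)+e^k\,\frac{\|s-s^\star\|^2}{w^\star}.
\]
Write $\gamma(k)=k^2\int_0^1(1-t)e^{tk}dt$. For $k\ge0$ this shows that $\gamma(k)\ge\gamma(-k)$. For $k<0$ it shows that
\[
\gamma(k)-e^k\gamma(-k)=k^2\int_0^1(1-2t)e^{tk}dt\ge0 .
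\]
Since $e^k\ge w^\star$, it follows that $p_i'\ge w^\star p_i$. Summing over $i$ gives $T\ge(1+\omega)P$.

Finally, $p_i=k-2\inp{s^\star}{s-s^\star}/w^\star\le k+4/w^\star$. If $p_i\le8/w^\star$, then $p_i\ge w^\star p_i^2/8$. Otherwise $k\ge p_i/2$, and $p_i'\ge k^2/2\ge p_i^2/8$. In both cases $p_i+p_i'\ge\omega p_i^2/8$. Summing over $i$ and applying the Cauchy--Schwarz inequality gives $T\ge\omega P^2/(8aN)$. \qed

\end{document}
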